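# Phylogenetic Reconstruction from Uncorrected Distances Within a Constant Factor of Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Cavender–Farris model, uncorrected distances between taxa can be estimated with uniform accuracy, while the error of a corrected distance grows exponentially with its size. We give a polynomial-time method, without tuning parameters, which fits a Cavender–Farris tree to any matrix of uncorrected distances with $l_\infty$ error at most 43 times the least possible. Consequently, at every tree and for every feature of its topology, the method withstands worst-case errors in the uncorrected distances at least $1/43$ as large as any consistent method does. For the whole topology we determine the best possible radius within a factor of 4. On $n$ taxa, $O(\varepsilon^{-2}\log n)$ sites suffice to find a tree which predicts all pairwise probabilities of difference within $\varepsilon$, whatever the shape and edge lengths of the true tree. We also give a guarantee for quartets when the input consists of valid intervals for the distances, with widths that may grow in any way.

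**Key Words.** Phylogenetic reconstruction, Numerical taxonomy, Safety radius, Approximation algorithms.

## 1. Introduction

A distance-based method estimates an evolutionary tree from pairwise comparisons of sequences. The comparisons are noisy, and one would like to know how much noise a method can bear.

There are two classical answers. Agarwala et al. [ABF⁺] find a tree whose distances fit the input within a factor of 3 of the best fit in the $l_\infty$ norm. Atteson [A] shows that neighbor-joining finds the true topology when every error is less than half the shortest edge, and that no method can improve on this. He also studies the recovery of single edges, a question settled for neighbor-joining in [MLP].

Both answers measure error uniformly over the *corrected* distances. What sequence data provide, however, is uniform accuracy in the *uncorrected* distances, the proportions of sites at which two sequences differ. The logarithmic correction magnifies these errors exponentially, so that the most distant pair of taxa governs the guarantee. This is why the sample-size bounds of [A] and [FK] are exponential in the diameter of the tree.

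Much later work avoids long distances. The short quartet methods [ESSW] replace the diameter by the depth. The methods of [M], [DMR2], and [GMS] return forests or partly contracted trees when some edges are too deep or too short. The methods of [CGG] and [KDDC] learn the distribution at the leaves without restrictions on edge lengths, using estimates whose error is an inverse polynomial in the number of taxa. Closest to the present paper is the work of Boix-Adserà, Bresler, and Koehler [BBK], following [BK]. They fit the pairwise correlations of a tree-structured Ising model within a constant factor when *every node* is observed. In a phylogeny the ancestors are hidden, and to our knowledge no constant factor was known in that case.

Here we obtain both classical guarantees, up to a constant factor, with error measured in the uncorrected distances. We make no assumption on diameter, depth, or edge lengths. The topological guarantee is near-optimal at each tree separately, and for each split or quartet of that tree separately.

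Section 2 fixes notation, and Section 3 states and discusses the results. Section 4 describes the method. Sections 5 and 6 contain the remaining proofs.

## 2. Some Notation

Throughout, $L$ is a set of $n\ge4$ taxa. Matrices are symmetric and indexed by $L$, and $\|\cdot\|$ denotes the largest absolute value of an entry.

DEFINITION 1. A *weighted tree* $\tau$ is a binary topology $T_\tau$ with leaf set $L$, together with edge lengths $\ell(e)\in[0,\infty]$. It is a *model tree* if all lengths are positive and finite. We write $D^\tau$ for its matrix of path lengths. Its *similarity matrix* $\Theta^\tau$ has entries $\theta_{xy}=\exp(-D^\tau_{xy})$. The tree *induces the quartet* $ij|kl$ if the path from $i$ to $j$ is disjoint from the path from $k$ to $l$. The path connecting these two is the *internal path* of the quartet.

The similarity matrix of any weighted tree is a limit of those of model trees with the same topology.

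In the Cavender–Farris model, a site starts from a uniform state in $\{-1,1\}$ and changes along each edge $e$ independently with probability $(1-e^{-\ell(e)})/2$. Our lengths are thus twice those of [A]. Taxa $x$ and $y$ differ with probability $p_{xy}=(1-\theta_{xy})/2$. Fitting uncorrected distances is therefore the same problem as fitting similarities, and we work with the latter. An *input matrix* $\hat\Theta$ is any real symmetric matrix with unit diagonal.

LEMMA 1 (Four Point Condition [B]). *A finite nonnegative matrix $D$ with zero diagonal is the distance matrix of a weighted tree if and only if*
$$D_{ij}+D_{kl}\le\max(D_{ik}+D_{jl},\,D_{il}+D_{jk})$$
*for all $i,j,k,l$, not necessarily distinct. If the tree induces $ij|kl$ with an internal path of length $\lambda$, then both sums on the right exceed the sum on the left by $2\lambda$.*

In particular, for distinct taxa, a tree induces $ij|kl$ as soon as $D_{ij}+D_{kl}$ is smaller than one of the other two sums.

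DEFINITION 2. In a model tree with distances $D$, the *overlap* (or Gromov product) of $u$ and $v$ seen from $a$ is
$$(u|v)_a=\tfrac12(D_{au}+D_{av}-D_{uv}).$$

This is the length shared by the paths from $a$ to $u$ and from $a$ to $v$. Hence $0\le(u|v)_a\le D_{au}$, and $g=(\cdot|\cdot)_a$ satisfies
$$g(x,z)\ge\min(g(x,y),g(y,z)).\tag{1}$$
Every symmetric function satisfying (1) also satisfies
$$g(x,y)>g(y,z)\quad\Longrightarrow\quad g(x,z)=g(y,z).\tag{2}$$

## 3. Discussion

### 3.1. Finding a Close Tree

Our main result concerns a method which we call RELAYFIT. Its only input is $\hat\Theta$.

THEOREM 1. *For every input matrix $\hat\Theta$, RELAYFIT returns a weighted tree whose similarity matrix $\tilde\Theta$ satisfies, for every model tree $\tau$,*
$$\|\tilde\Theta-\hat\Theta\|\le43\,\|\hat\Theta-\Theta^\tau\|\qquad\text{and}\qquad\|\tilde\Theta-\Theta^\tau\|\le43\,\|\hat\Theta-\Theta^\tau\|.$$
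*On rational input it runs in polynomial time.*

PROOF. See Section 5.1. □

The theorem is deterministic, so the errors may come from sampling, from a wrong model, or from an adversary. It applies equally to the Jukes–Cantor model, with $\theta=1-\frac43p$. We have not tried to optimize the constant.

### 3.2. Finding the True Tree

The radius of [A] is a single number, expressed in units of the shortest edge. When errors grow with distance, the difficulty of finding an edge also depends on its surroundings. We therefore define a radius at each tree.

DEFINITION 3. A *feature* of a model tree $\tau$ is a set $\mathcal P$ of topologies containing $T_\tau$. Its *margin* is
$$\mu(\tau,\mathcal P)=\inf\{\|\Theta^\tau-\Theta^\sigma\|:\ \sigma\text{ a model tree with }T_\sigma\notin\mathcal P\}.$$
The *radius* of a method at $(\tau,\mathcal P)$ is the supremum of those $\varepsilon$ for which the method returns a topology in $\mathcal P$ whenever $\|\hat\Theta-\Theta^\tau\|<\varepsilon$. A method is *consistent* if it returns $T_\sigma$ on input $\Theta^\sigma$ for every model tree $\sigma$.

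Examples of features are having a given split, inducing a given quartet, and being equal to $T_\tau$.

LEMMA 2. *The radius of a consistent method at $(\tau,\mathcal P)$ is at most $\mu(\tau,\mathcal P)$.*

PROOF. The method fails on each input $\Theta^\sigma$ with $T_\sigma\notin\mathcal P$. □

THEOREM 2. *For every model tree $\tau$ and every feature $\mathcal P$, the radius of RELAYFIT is at least $\mu(\tau,\mathcal P)/43$.*

PROOF. Write $\mu=\mu(\tau,\mathcal P)$. If $\|\hat\Theta-\Theta^\tau\|<\mu/43$, then $\|\tilde\Theta-\Theta^\tau\|<\mu$ by Theorem 1. The same strict inequality holds for some model tree with the output topology. That topology therefore lies in $\mathcal P$. □

Thus no consistent method, even one designed for a particular edge of a particular tree, has more than 43 times the radius of RELAYFIT there. We next make the margins explicit.

DEFINITION 4. Suppose a model tree $\tau$ induces $q=ij|kl$ with an internal path of length $\lambda$, and put $t=e^{-\lambda}$. Label the taxa so that $i$ is at least as close to this path as $j$, and $k$ at least as close as $l$. The *strength* of $q$ is
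$$s(q)=(1-t^2)\min\left(\theta_{ij},\ \theta_{kl},\ \theta_{il}/t^2,\ \theta_{jk}/t^2\right).$$
The *representative quartet* of an internal edge consists of the nearest leaf in each of the four adjoining subtrees, with ties broken by a fixed order on $L$. We write $s(\tau)$ for the least strength of a representative quartet.

THEOREM 3. *For a quartet $q$ induced by a model tree $\tau$, the feature of inducing $q$ has margin at least $s(q)/4$. For the whole topology,*
$$s(\tau)/4\le\mu(\tau,\{T_\tau\})\le s(\tau).$$

PROOF. See Section 6. □

Neighbor-joining is not within any constant factor of this radius. The following is a deterministic form of a weakness studied by Lacey and Chang [LC].

LEMMA 3. *For even $n\ge10$, there is a model tree whose topology has margin at least $(1-e^{-2})e^{-5}/4$, and at which neighbor-joining on the distances $-\ln\hat\theta_{xy}$ has radius at most $e^{-n/2}$.*

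PROOF. Take the caterpillar with unit edges and leaves $1,\dots,n$ in order. Distances within a representative quartet are at most 5, so Theorem 3 gives the margin.

Neighbor-joining first joins a pair minimizing
$$S_{xy}=(n-2)D_{xy}-\sum_zD_{xz}-\sum_zD_{yz}.$$
On exact input $S_{12}$ is minimal, by consistency and symmetry, and $S_{23}=S_{12}+2(n-3)$. Now add 5 to $D_{2z}$ and $D_{3z}$ for every $z>n/2$. No similarity changes by more than $e^{-n/2}$. The score $S_{23}$ falls by $5n$, and every other score falls by at most $5n/2+10$. Hence the nonneighbors 2 and 3 are joined. □

### 3.3. Finding Long Paths

RELAYFIT is built on a method, RELAY, which takes intervals for the distances and a parameter $\kappa>0$. This allows other patterns of error.

DEFINITION 5. *Bounds* for a model tree with distances $D$ are matrices satisfying $0\le D^-_{xy}\le D_{xy}\le D^+_{xy}\le\infty$. The *width* of a pair is $w_{xy}=D^+_{xy}-D^-_{xy}$. We write $\omega(M)$ for the largest width of a pair with $D^-_{xy}\le M$.

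A guarantee about long edges says little when taxa are sampled densely, because new taxa cut long edges into short ones. We therefore consider long paths.

THEOREM 4. *Run RELAY on bounds for a model tree $\tau$. Let $q$ be a quartet induced by $\tau$, and let $M$ be $\kappa$ plus the largest of the six upper bounds $D^+_{xy}$ within $q$. If $\omega(M)\le\kappa/2$ and the internal path of $q$ is longer than $9\,\omega(M)$, then the output tree induces $q$.*

PROOF. See Section 5.2. □

The intervals for pairs beyond $M$ need only be valid. For the distorted metrics of Mossel [M], this gives the following.

COROLLARY 1. *Let $D$ be the distances of a model tree, and let $M>7\varepsilon>0$. Suppose $|\hat D_{xy}-D_{xy}|\le\varepsilon$ whenever $\min(\hat D_{xy},D_{xy})<M$. Given $\hat D$, $\varepsilon$, and $M$, one can find in $O(n^3)$ operations a single tree inducing every true quartet whose diameter is less than $M-7\varepsilon$ and whose internal path is longer than $18\varepsilon$.*

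PROOF. Use the interval $[\max(0,\hat D_{xy}-\varepsilon),\hat D_{xy}+\varepsilon]$ if $\hat D_{xy}<M$, and $[M-\varepsilon,\infty]$ otherwise. Take $\kappa=4\varepsilon$. Within such a quartet, $D^+_{xy}+\kappa<M-\varepsilon$. Below $M-\varepsilon$ we have $\omega\le2\varepsilon$, so Theorem 4 applies. The operation count is given in Section 4.1. □

The forests of [DMR2] are guaranteed to reach edges spanned by leaf-to-leaf paths of length about $M/2$. Corollary 1 uses essentially the whole range in which the input is accurate, although it asks for a larger multiple of $\varepsilon$ as the length of the internal path.

### 3.4. Consequences for Sample Size

Suppose $N$ independent sites evolve under the Cavender–Farris model. Let $\hat\theta_{xy}=1-2\hat p_{xy}$, where $\hat p_{xy}$ is the observed proportion of differences.

THEOREM 5. *Let $\tau$ be any model tree, let $0<\delta<1$, and put $\varepsilon=\sqrt{2\ln(n^2/\delta)/N}$. With probability at least $1-\delta$, the output of RELAYFIT has all of the following properties:*

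1. *$\|\tilde\Theta-\Theta^\tau\|\le43\varepsilon$.*
2. *It induces every true quartet of strength greater than $172\varepsilon$.*
3. *It has the true topology if $s(\tau)>172\varepsilon$.*
4. *On every set of $m$ taxa, its distribution of site patterns is within variational distance $11\,m\,2^{m/2}\varepsilon$ of the true one.*

PROOF. Hoeffding's inequality and a union bound give $\|\hat\Theta-\Theta^\tau\|\le\varepsilon$ with probability at least $1-\delta$. Items 1–3 follow from Theorems 1–3.

For item 4, consider the expected product of the states in a set $A$ of taxa. It is zero if $|A|$ is odd. Otherwise it is the product of $e^{-\ell(e)}$ over the edges that divide $A$ into two odd parts. The paths of any pairing of $A$ cover these edges. In a model tree, the paths of a shortest pairing are edge-disjoint and so, by parity, cover exactly these edges. The expectation is therefore the maximum of $\prod\theta_{xy}$ over pairings of $A$. By continuity, this formula holds for all weighted trees.

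The formula does not mention the topology, so the expectations under the two trees differ by at most $(m/2)\cdot43\varepsilon$. By the Cauchy–Schwarz inequality and Parseval's identity, the variational distance is at most $\frac12\,2^{m/2}(m/2)\cdot43\varepsilon$. □

For fixed confidence, $O(s(\tau)^{-2}\log n)$ sites thus determine the topology. Up to a constant this is never more than the bound of [A]. On the caterpillar of Lemma 3 it is logarithmic, while that bound is exponential. Items 1, 2, and 4 remain informative when the topology cannot be recovered.

The optimality in Theorem 2, like that in [A], concerns worst-case errors of a given size. We do not claim that item 3 gives the least possible number of sites. Methods that reconstruct ancestral sequences [DMR1], [MHR], or exploit the dependence among sampling errors [R], need fewer sites on some deep trees with short edges.

## 4. The Relay Method

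### 4.1. The Method

The method of [ABF⁺] views the whole tree from one taxon, the *pivot*, and applies single linkage to the overlaps. A distant pivot gives poor estimates, so we must change pivots as we move through the tree. Each change adds some error. We therefore pass to a new pivot only when it is closer to the taxa concerned by about $\kappa$. When accuracy improves exponentially with closeness, the added errors form a geometric series.

Single linkage on interval data appears in [FKW]. Assembling a latent tree from local trees on the neighborhoods of a spanning tree is an idea of [CTAW], where a minimum spanning tree is used. What is new below is the choice of spanning tree and the resulting control of accumulated error.

For distinct taxa $a,u,v$, define
$$\gamma_a(u,v)=\max\left(0,\tfrac12(D^-_{au}+D^-_{av}-D^+_{uv})\right),\qquad
\Gamma_a(u,v)=\max\ \min_{1\le i\le m}\gamma_a(x_{i-1},x_i).$$
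The second maximum is over sequences $u=x_0,\dots,x_m=v$ of distinct taxa other than $a$. Concatenating sequences and removing loops shows that $\Gamma_a$ satisfies (1), and hence (2).

RELAY has three steps.

**Step 1: the pivots.** Choose any taxon $o$, put $S_o=L$, and process $o$. To process a taxon $a$, put $R=S_a-\{a\}$ and repeat the following until $R$ is empty:

- Choose $b\in R$ minimizing $D^-_{ab}$, and make $b$ a *child* of $a$.
- Put $t_b=\frac12(D^-_{ab}+\kappa)$ and $S_b=\{b\}\cup\{u\in R-\{b\}:\Gamma_a(b,u)>t_b\}$.
- Remove $S_b$ from $R$, and process $b$.

This produces a rooted tree on the vertex set $L$, the *pivot tree*. The set $S_b$ consists of $b$ and its descendants. The words parent, child, and ancestor will always refer to the pivot tree.

**Step 2: the cells.** For each child $b$ of $a$, put
$$h_a(b)=\min(t_b,D^+_{ab}),\qquad h_b(a)=D^+_{ab}-h_a(b).$$
For each taxon $a$ and each $x$ adjacent to $a$ in the pivot tree, take a segment of length $h_a(x)$ starting at $a$. Identify the segments for $x$ and $y$ along their initial length
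$$G_a(x,y)=\min(\Gamma_a(x,y),h_a(x),h_a(y)).$$
Since $G_a$ satisfies (1), these identifications are transitive and give a tree rooted at $a$. We call it the *cell* of $a$.

**Step 3: the output.** For each child $b$ of $a$, identify the far end of the segment for $b$ in the cell of $a$ with the far end of the segment for $a$ in the cell of $b$. The result is a tree. Suppress unlabeled vertices of degree 2, and add edges of length 0 as needed to make it binary with leaf set $L$. We write $\tilde D$ for its distances.

Each $\Gamma_a$ is obtained from a maximum spanning tree in $O(n^2)$ operations, and RELAY takes $O(n^3)$ operations in all. It returns a weighted tree whenever $D^-$ is finite and $0\le D^-\le D^+$, whether or not these matrices bound a model tree.

### 4.2. The Distances of the Output Tree

For the rest of this section, $D^-$ and $D^+$ are bounds for a model tree with distances $D$. Put
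$$r_a(u,v)=2\big((u|v)_a-\Gamma_a(u,v)\big).$$

LEMMA 4. *For distinct $a,u,v$,*
$$D^-_{au}+D^-_{av}-D^+_{uv}\le2\Gamma_a(u,v)\le2(u|v)_a.$$
*Consequently $0\le r_a(u,v)\le w_{au}+w_{av}+w_{uv}$.*

PROOF. The first inequality holds because $\Gamma_a\ge\gamma_a$. The bounds give $\gamma_a\le(\cdot|\cdot)_a$, and applying (1) along a sequence gives the second. □

We first consider taxa that descend from different children of a pivot.

LEMMA 5. *Let $b$ and $c$ be distinct children of $a$, and let $u\in S_b$ and $v\in S_c$. Then*
$$\tilde D_{uv}=\tilde D_{au}+\tilde D_{av}-2\Gamma_a(u,v),\tag{3}$$
$$\max(D^-_{au},D^-_{av})\le D^+_{uv}+\kappa.\tag{4}$$

PROOF. Say $b$ was chosen before $c$. Since $c$ was not put in $S_b$, we have $\Gamma_a(b,c)\le t_b\le t_c$. If $u\ne b$, then $\Gamma_a(b,u)>t_b$, and if $v\ne c$, then $\Gamma_a(c,v)>t_c$. Applying (2) at most twice gives
$$\Gamma_a(u,v)=\Gamma_a(b,c)\le t_b.$$

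Also $\Gamma_a(b,c)\le(b|c)_a\le\min(D^+_{ab},D^+_{ac})$, so $G_a(b,c)=\Gamma_a(b,c)$. This is the length shared by the output paths from $a$ to $u$ and from $a$ to $v$, which proves (3).

By Lemma 4,
$$D^-_{au}+D^-_{av}-D^+_{uv}\le2t_b=D^-_{ab}+\kappa.$$
Both $u$ and $v$ were available when $b$ was chosen, so $D^-_{ab}\le\min(D^-_{au},D^-_{av})$. This proves (4). □

Inequality (4) says that the pivot which separates two taxa appears not much farther from them than they are from each other. We next consider a taxon and its descendants.

LEMMA 6. *If $b$ is a child of $a$, then $\tilde D_{ab}=D^+_{ab}$. If also $c$ is a child of $b$ and $x\in S_c$, then*
$$\tilde D_{ax}=D^+_{ab}+\tilde D_{bx}-2\min(\Gamma_b(a,c),t_c).\tag{5}$$
*Moreover, $\tilde D_{uv}\ge D_{uv}$ for all taxa $u,v$.*

PROOF. By construction, $\tilde D_{ab}=h_a(b)+h_b(a)=D^+_{ab}$ and $\tilde D_{ax}=D^+_{ab}+\tilde D_{bx}-2G_b(a,c)$. Since $c\in S_b-\{b\}$, we have $(b|c)_a\ge\Gamma_a(b,c)>t_b$. Therefore
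$$\Gamma_b(a,c)\le(a|c)_b=D_{ab}-(b|c)_a<D_{ab}-t_b\le h_b(a).$$
Also $\Gamma_b(a,c)\le D^+_{bc}$. Hence $G_b(a,c)=\min(\Gamma_b(a,c),t_c)$, which gives (5).

Either $x=c$ or $\Gamma_b(c,x)>t_c$. In both cases, using (1) in the second,
$$\min(\Gamma_b(a,c),t_c)\le\Gamma_b(a,x)\le(a|x)_b.$$
Induction on the number of generations in (5) now gives
$$\tilde D_{ax}\ge D_{ab}+D_{bx}-2(a|x)_b=D_{ax}.$$
For pairs in which neither taxon is an ancestor of the other, use (3) and Lemma 4. □

The output thus never underestimates a distance. To bound the overestimate, we show that if a pivot sees one of its descendants accurately, then so do all the pivots in between.

LEMMA 7. *Let $y_0,y_1,\dots,y_m=u$, with $m\ge1$, be a descending path in the pivot tree. Suppose $D^-_{y_0u}\le M$ and $\omega(M)\le\beta\le\kappa/2$.*

(a) *For $0\le j<m$,*
$$D^-_{y_jy_{j+1}}\le D^-_{y_ju}\le M\qquad\text{and}\qquad D_{y_ju}\le M+\beta-j(\kappa-\beta).$$

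(b) *If $a,b,c$ are consecutive on the path and $x\in S_c$, then*
$$\tilde D_{ax}=D^+_{ab}+\tilde D_{bx}-2\Gamma_b(a,x)\qquad\text{and}\qquad r_b(a,x)=r_b(a,c).$$

(c) *We have*
$$\tilde D_{y_0u}-D^-_{y_0u}\le\sum_{j=0}^{m-1}\left(w_{y_jy_{j+1}}+w_{y_ju}\right).$$

PROOF. (a) The inequality $D^-_{y_jy_{j+1}}\le D^-_{y_ju}$ holds because $u$ was available when $y_{j+1}$ was chosen. The others hold for $j=0$ by hypothesis.

Suppose they hold for $j$, with $j+1<m$, and write $a=y_j$ and $b=y_{j+1}$. Then $w_{ab}\le\beta$. Since $u\in S_b-\{b\}$, we have $2(b|u)_a>D^-_{ab}+\kappa$. Hence
$$D_{bu}=D_{au}+D_{ab}-2(b|u)_a<D_{au}-(\kappa-\beta)\le M+\beta-(j+1)(\kappa-\beta).$$
The last expression is at most $M$ because $\kappa\ge2\beta$. This completes the induction.

(b) By (a), both $w_{ab}$ and $w_{bc}$ are at most $\beta$. The choice of $b$ gives $D_{ac}\ge D^-_{ac}\ge D^-_{ab}$. Therefore
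$$2\Gamma_b(a,c)\le2(a|c)_b=D_{bc}+D_{ab}-D_{ac}\le D^-_{bc}+2\beta\le2t_c.$$
If $x\ne c$, then $(c|x)_b\ge\Gamma_b(c,x)>t_c$. By (2),
$$(a|x)_b=(a|c)_b\qquad\text{and}\qquad\Gamma_b(a,x)=\Gamma_b(a,c).$$
These equalities are trivial if $x=c$. Both claims now follow, the first from (5).

(c) Let $Z_j=\tilde D_{y_ju}-D^-_{y_ju}$. For $j\le m-2$, apply (b) with $x=u$ and insert the lower bound on $\Gamma$ from Lemma 4. This gives
$$Z_j\le w_{y_jy_{j+1}}+w_{y_ju}+Z_{j+1}.$$
By Lemma 6, $Z_{m-1}=w_{y_{m-1}u}$. Summing proves the claim. □

## 5. The Performance of the Relay Method

### 5.1. Finding a Close Tree

We first suppose that the size of the error is known. Given $\hat\Theta$ with entries in $[0,1]$ and $\varepsilon>0$, put
$$\theta^+_{xy}=\min(1,\hat\theta_{xy}+\varepsilon),\qquad\theta^-_{xy}=\max(0,\hat\theta_{xy}-\varepsilon).$$
The *run at level $\varepsilon$* is RELAY with $D^-=-\ln\theta^+$, $D^+=-\ln\theta^-$, and $\kappa=\ln2$.

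LEMMA 8. *If $\|\hat\Theta-\Theta^\tau\|\le\varepsilon$ for some model tree $\tau$, then the run at level $\varepsilon$ gives $\|\tilde\Theta-\hat\Theta\|\le41\varepsilon$.*

PROOF. The matrices $D^-$ and $D^+$ are bounds for $\tau$. Fix $u\ne v$. Lemma 6 gives $\tilde\theta_{uv}\le\theta_{uv}\le\hat\theta_{uv}+\varepsilon$. It remains to prove
$$\tilde\theta_{uv}\ge\theta^-_{uv}-40\varepsilon,$$
and we may assume $\theta^-_{uv}>40\varepsilon$.

Put $M=D^+_{uv}+\ln2$, so that $e^M=2/\theta^-_{uv}<1/(20\varepsilon)$. Every pair satisfies
$$e^{-w_{xy}}=\theta^-_{xy}/\theta^+_{xy}\ge1-2\varepsilon\exp(D^-_{xy}).\tag{6}$$
Hence $\omega(M)\le\beta$, where $\beta=\ln(10/9)<\kappa/2$.

Let $a$ be the last common ancestor of $u$ and $v$. Lemma 7 applies to each nontrivial path from $a$ down to $u$ or $v$. Its hypothesis follows from (4) if $a\notin\{u,v\}$, and is immediate otherwise. Let $\Sigma$ be the total of the sums in Lemma 7(c) for these paths.

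If $a\notin\{u,v\}$, then (3) and Lemma 4 give
$$\tilde D_{uv}\le D^+_{uv}+(\tilde D_{au}-D^-_{au})+(\tilde D_{av}-D^-_{av})\le D^+_{uv}+\Sigma.$$
If $a\in\{u,v\}$, the bound $\tilde D_{uv}\le D^+_{uv}+\Sigma$ comes directly from Lemma 7(c).

For each index $j$, at most four pairs $x,y$ contribute a width to $\Sigma$, counted with multiplicity. By Lemma 7(a), they satisfy $\exp(D^-_{xy})\le e^M$ if $j=0$, and $\exp(D^-_{xy})\le\frac{10}{9}(\frac59)^je^M$ if $j\ge1$. Summing over all of them,
$$\sum\exp(D^-_{xy})\le4e^M\left(1+\frac{10}{9}\cdot\frac54\right)<10e^M=\frac{20}{\theta^-_{uv}}.$$
Now use (6) and the inequality $\prod(1-z_i)\ge1-\sum z_i$ for $z_i\in[0,1]$:
$$\tilde\theta_{uv}\ge\theta^-_{uv}e^{-\Sigma}\ge\theta^-_{uv}\left(1-\frac{40\varepsilon}{\theta^-_{uv}}\right)=\theta^-_{uv}-40\varepsilon.\qquad\square$$

RELAYFIT finds a suitable level by trial:

1. Move each entry of $\hat\Theta$ to the nearest point of $[0,1]$, obtaining $\Theta'$.
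2. Let $\xi$ be the largest value of $\min(\theta'_{ik}\theta'_{jl},\theta'_{il}\theta'_{jk})-\theta'_{ij}\theta'_{kl}$ over all $i,j,k,l$, not necessarily distinct.
3. If $\xi\le0$, return a weighted tree with similarity matrix $\Theta'$.
4. Otherwise, make a run on $\Theta'$ at each level $(41/42)^j\ge\xi/4$, for $j=0,1,\dots$. Return the output closest to $\Theta'$.

PROOF OF THEOREM 1. Suppose $\xi\le0$. Taking $k=l$ gives $\theta'_{ij}\ge\theta'_{ik}\theta'_{jk}$, so having positive similarity is an equivalence relation. On each class, $-\ln\theta'$ satisfies the four point condition, and its tree is found by any classical algorithm for exact distances. Joining these trees by infinite edges carries out step 3.

Suppose $\xi>0$, and let $\varepsilon^*$ be the infimum of $\|\Theta'-\Theta^\sigma\|$ over model trees $\sigma$. The expression in step 2 is nonpositive for a tree. It changes by at most $4\varepsilon$ when entries in $[0,1]$ change by at most $\varepsilon$. Thus $\varepsilon^*\ge\xi/4$. The star with all similarities $\frac12$ shows that $\varepsilon^*\le\frac12$. Some level $\varepsilon$ in step 4 therefore satisfies $\varepsilon^*<\varepsilon\le\frac{42}{41}\varepsilon^*$, and Lemma 8 gives $\|\tilde\Theta-\Theta'\|\le42\varepsilon^*$.

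Now let $\tau$ be any model tree, and put $d=\|\hat\Theta-\Theta^\tau\|$. The entries of $\Theta^\tau$ lie in $[0,1]$, so $\|\Theta'-\Theta^\tau\|\le d$ and $\|\Theta'-\hat\Theta\|\le d$. In both cases above we obtain $\|\tilde\Theta-\Theta'\|\le42d$. The triangle inequality gives the two stated bounds.

If the entries are multiples of $1/N$, then a positive $\xi$ is at least $N^{-2}$, and there are $O(\log 2N)$ runs. Each finite length $z$ arising in a run can be stored as $e^{-2z}$, a rational number of polynomial size. The method can thus be carried out exactly in polynomial time. □

### 5.2. Finding Long Paths

For general widths, the errors along a path of pivots need not be summable. However, their accumulated part is itself a tree distance, and adding a tree distance cannot close both gaps in the four point condition.

PROOF OF THEOREM 4. Let $q=ij|kl$ have an internal path of length $\lambda$. Put $Q=\{i,j,k,l\}$, $\beta=\omega(M)$, and $E=\tilde D-D$. Let $a$ be the last common ancestor of $Q$, and let $H$ be the union of the paths from $a$ down to $Q$ in the pivot tree.

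For each $u\in Q-\{a\}$, some member of $Q$ either equals $a$ or descends from a different child of $a$. Hence $D^-_{au}\le M$, trivially in the first case and by (4) in the second. Lemma 7 therefore applies to the path from $a$ to $u$.

By Lemma 7(b) and induction, every descending path $z_0,\dots,z_m$ in $H$ satisfies
$$E_{z_0z_m}=\sum_{h=0}^{m-1}E_{z_hz_{h+1}}+\sum_{h=1}^{m-1}r_{z_h}(z_{h-1},z_{h+1}).\tag{7}$$
All these terms are finite and nonnegative, by Lemmas 4, 6, and 7.

Give the edge of $H$ from $b$ to its child $c$ the length $E_{bc}+r_b(p,c)$, where $p$ is the parent of $b$. Omit the second term when $b=a$. Let $W$ be the resulting path distance on $H$.

Consider distinct $u,v\in Q$ with last common ancestor $b$, and again let $p$ be its parent. By (3), (7), and Lemma 7(b),
$$W_{uv}-E_{uv}=r_b(p,u)+r_b(p,v)-r_b(u,v).$$
Here the terms containing $p$ are omitted if $b=a$, and any term with an argument equal to $b$ is omitted. By Lemma 7(a) and the definition of $M$, every pair of taxa involved has lower bound at most $M$. Lemma 4 then places each term in $[0,3\beta]$. Thus
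$$-3\beta\le W_{uv}-E_{uv}\le6\beta.$$

The distance $W$ satisfies the four point condition. After exchanging $k$ and $l$ if necessary, $W_{ij}+W_{kl}\le W_{ik}+W_{jl}$. Consequently
$$\tilde D_{ik}+\tilde D_{jl}-\tilde D_{ij}-\tilde D_{kl}=2\lambda+E_{ik}+E_{jl}-E_{ij}-E_{kl}\ge2\lambda-18\beta>0.$$
By Lemma 1, the output induces $ij|kl$. □

## 6. The Margin of a Tree

The following fact is essentially due to Erdős et al. [ESSW]. We include a proof because our representatives are chosen by weighted distance.

LEMMA 9. *A topology $T'$ which induces every representative quartet of a model tree $\tau$ equals $T_\tau$.*

PROOF. We use induction on the number of leaves, the case of three being trivial. Choose leaves $x$ and $y$ of $\tau$ with a common neighbor, where $x$ is the nearer one after ties are broken. Let $e$ be the third edge at that neighbor.

The representative quartet of $e$ has the form $xy|kl$, and $y$ belongs to no other representative quartet. The others are exactly the representative quartets of the tree with $y$ deleted. By induction, $T'$ and $T_\tau$ agree after $y$ is deleted. In that smaller tree, the paths between $x$, $k$, and $l$ meet at the neighbor of $x$. The quartet $xy|kl$ therefore forces $y$ onto the pendant edge of $x$. □

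PROOF OF THEOREM 3. Label $q$ as in Definition 4, and put
$$\Delta=\theta_{ij}\theta_{kl}-\theta_{il}\theta_{jk}=(1-t^2)\theta_{ij}\theta_{kl}.$$
Then $s(q)=\Delta/\max(\theta_{ij},\theta_{kl},\theta_{il},\theta_{jk})$.

Suppose a model tree has similarities $\theta'$ within $\varepsilon<s(q)/4$ of those of $\tau$. Since $\varepsilon<\min(\theta_{ij},\theta_{kl})$,
$$\begin{aligned}
\theta'_{ij}\theta'_{kl}-\theta'_{il}\theta'_{jk}
&\ge(\theta_{ij}-\varepsilon)(\theta_{kl}-\varepsilon)-(\theta_{il}+\varepsilon)(\theta_{jk}+\varepsilon)\\
&=\Delta-\varepsilon(\theta_{ij}+\theta_{kl}+\theta_{il}+\theta_{jk})>0.
\end{aligned}$$
By Lemma 1, that tree induces $q$. This proves the first assertion. Together with Lemma 9, it gives $\mu\ge s(\tau)/4$, where $\mu=\mu(\tau,\{T_\tau\})$.

For the upper bound, let $e$ be an internal edge with representative quartet $q=ij|kl$, so that $t=e^{-\ell(e)}$. For $x\in\{i,j,k,l\}$, let $A_x$ be the adjoining subtree containing $x$, and let $e_x$ be the edge leading to it. Let $\alpha_x=e^{-d_x}$, where $d_x$ is the distance from $x$ to the nearer end of $e$.

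A weighted tree in which $e$ has length 0 is a limit of model trees with topology different from $T_\tau$. Any such tree therefore gives an upper bound on $\mu$.

First, set the length of $e$ to 0 and add its former length to both $e_k$ and $e_l$. Only the similarities between $A_k$ and $A_l$ change, and they are multiplied by $t^2$. The largest of them is $\theta_{kl}$. By symmetry,
$$\mu\le(1-t^2)\min(\theta_{ij},\theta_{kl}).\tag{8}$$

It remains to treat the case where the minimum in Definition 4 is $\theta_{jk}/t^2=\alpha_j\alpha_k/t$, since the case of $\theta_{il}/t^2$ is symmetric. Comparison with $\theta_{kl}=\alpha_k\alpha_l$ gives
$$\alpha_j\le t\alpha_l\le t\alpha_k.$$
There are two possibilities.

1. Suppose $\ell(e_j)\ge\ell(e)$. Add $\ell(e)$ to the length of $e_i$, subtract it from that of $e_j$, and set the length of $e$ to 0. Only the similarities between $A_j$ and $A_k\cup A_l$ change, and they are multiplied by $t^{-2}$. The largest of them is $\theta_{jk}$. Hence $\mu\le(t^{-2}-1)\theta_{jk}=s(q)$.

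2. Suppose $\ell(e_j)<\ell(e)$, and put $t'=e^{-\ell(e_j)}>t$. Since $\alpha_j\le t<t'$, the edge $e_j$ is internal. Leaves from the two different subtrees at its far end have similarity at most $(\alpha_j/t')^2$. Applying (8) to $e_j$ gives
$$\mu\le(1-t'^2)(\alpha_j/t')^2\le(1-t^2)(\alpha_j/t)^2\le(1-t^2)\alpha_j\alpha_k/t=s(q).$$

Thus $\mu\le s(q)$ for every representative quartet $q$, and so $\mu\le s(\tau)$. □
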